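\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\net}{\operatorname{net}}
\newcommand{\Net}{\mathbb{F}}

\begin{document}

\title{Sample Complexity of Norm-Bounded Learned Solvers for Random Sparse Piecewise Constant Signals at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
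\maketitle

\begin{abstract}
Unrolled solvers for $\ell^1$-TV regularization replace hundreds of iterations by a few trained layers. We determine what this costs in measurements. The signals are random trains of separated pulses, of length $n$, with $s_r$ nonzero entries and $s_g$ jumps on average. The sensing matrix is Gaussian, and all sizes grow proportionally. The networks have $L$ layers, linear width, and weights of bounded spectral norm that may depend arbitrarily on the sensing matrix. When $s_r/s_g$ exceeds an absolute constant, we prove that the number of measurements needed to locate the jumps is
\[
s_g\log(n/s_r)+s_g\min\big\{(s_r/s_g)^{1/L},\ (n/s_g)^{1/(L+1)}\big\},
\]
up to absolute constants. The convex $\ell^1$-TV program recovers the same signals exactly from $O(s_g\log^2(n/s_g))$ measurements. Up to logarithms, a fixed depth therefore costs a power of the plateau length, however the network is trained. The lower bound covers LPGM-ISTA with bounded parameters. A network with $\ell^1$-TV proximal activations attains it up to a factor $O(\log^2(n/s_g))$.
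\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing \cite{CRT,Donoho} seeks a signal $x\in\R^n$ from measurements
\begin{equation}\label{eq:cs}
y=Ax,\qquad A\in\R^{m\times n},
\end{equation}
with $m$ much smaller than $n$. Many signals have two kinds of structure at once. They have few nonzero entries, say $s_r$, and even fewer jumps, say $s_g$. The standard convex method for them uses the fused lasso penalty \cite{TSRZK}:
\begin{equation}\label{eq:l1tv}
(\ell^1\text{-TV}):\qquad \min_{v\in\R^n}\ g(v)=\lambda_1\|v\|_1+\lambda_2\|Dv\|_1\quad\text{s.t.}\quad Av=y,
\end{equation}
where $(Dv)_i=v_{i+1}-v_i$.

The first question about such a method is its sampling number. For total variation (TV) alone and Gaussian $A$, the worst case is of order $\sqrt{ns_g}$ up to a logarithm \cite{CaiXu}, while $O(s_g\log^2n)$ measurements suffice for well-separated jumps \cite{GMS}.

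The second question is speed. Algorithm unrolling \cite{GregorLeCun} turns $L$ iterations of a solver into an $L$-layer network and trains its matrices. It was applied to TV in \cite{CSM}. Liu, Wang and Jin \cite{LWJ} consider both questions for $\ell^1$-TV. They study the sampling number of \eqref{eq:l1tv} as a function of $s_r$ and $s_g$, and they introduce an unrolled solver, LPGM-ISTA, which is accurate on ECG data with only two layers. They leave the theory of this solver open.

A guarantee for \eqref{eq:l1tv} describes a solver that has converged. It says nothing about the two-layer network that is actually run. In this work we ask for the sampling number of the network itself:
\begin{quote}
\emph{How many measurements does the best $L$-layer learned solver need to locate the jumps, as a function of $n$, $s_r$, $s_g$ and $L$?}
\end{quote}
We answer this for random trains of separated pulses and Gaussian sensing matrices, in the limit where $m$, $s_r$ and $s_g$ are proportional to $n$. The networks have linear width and bounded spectral norms. In this setting, our contributions are the following.
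\begin{itemize}
\item For $s_r/s_g$ above an absolute constant, the sampling number at depth $L\ge1$ is
\begin{equation}\label{eq:mL}
m_L=s_g\log\frac{n}{s_r}+s_g\min\Big\{\Big(\frac{s_r}{s_g}\Big)^{1/L},\Big(\frac{n}{s_g}\Big)^{1/(L+1)}\Big\},
\end{equation}
up to absolute constants (Theorem \ref{thm:main}). The lower bound holds for all weights in the class, and hence for every training procedure.
\item We give two-sided error bounds that explain this formula (Theorem \ref{thm:risk}). Once the pulses can be detected, the best squared error per jump starts from $\min\{s_r/s_g,n/m\}$. Each layer multiplies it by a factor of order $s_g/m$, until the jumps are resolved.
\item The lower bounds apply to LPGM-ISTA with bounded parameters (Theorem \ref{thm:lpgm}). A solver with $\ell^1$-TV proximal activations and a memory term attains \eqref{eq:mL} up to a factor $O(\log^2(n/s_g))$, while \eqref{eq:l1tv} itself needs only $O(s_g\log^2(n/s_g))$ measurements (Theorem \ref{thm:prox}).
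\end{itemize}

We next compare these results with earlier work. Chen et al.\ \cite{CLWY} proved linear convergence of learned ISTA for sparse vectors, and Liu et al.\ \cite{ALISTA} proved a lower bound on the rate within that architecture. These works do not treat gradient sparsity. Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MW} showed that Bayes approximate message passing (AMP) is optimal among first-order methods, which access $A$ only through products with $A$ and $A^\top$. Dudeja, Liu and Ma \cite{DLM} allow spectral functions of the data matrix in spiked models. Trained weight matrices obey neither restriction. Karan et al.\ \cite{KSCE} proved that an unrolled AMP network can learn the Bayes denoisers of a product prior. Borgerding, Schniter and Rangan \cite{BSR} observed numerically that, for i.i.d.\ signals, training an unrolled vector AMP network reproduces the parameters prescribed by that algorithm \cite{MaPing,RSF}.

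Our lower bound compares an arbitrary network with a matrix-valued form of vector AMP, which accounts for the correlation along a plateau. The comparison adapts the idea behind second-order Poincar\'e inequalities \cite{Chatterjee,NP}. The powers in \eqref{eq:mL} then come from the spectrum of the posterior covariance in a change-point problem. The upper bounds use AMP \cite{DMM,DJM} and its state evolution for nonseparable denoisers \cite{BMN}. We use no theorem of \cite{LWJ}.\footnote{We do not compare with the bound $\Phi$ on the statistical dimension in \cite[Theorem 3.1]{LWJ}, which cannot hold as stated. For $\lambda_1=\lambda_2$ and fixed $s_r,s_g$, it satisfies $\Phi/n\to1-6(1+\sqrt2)^2/(11\pi)<0$.}

Section \ref{sec:prelim} defines the signals and the networks. Section \ref{sec:recovery} gives the recovery guarantees and their converses, and Section \ref{sec:solver} treats solvers built from the $\ell^1$-TV proximal map. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} discusses what remains open.

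\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For integers $u<v$, the set $(u,v]$ is $\{u+1,\dots,v\}$ and $\mathbf 1_{(u,v]}$ is its indicator vector. A scalar added to a matrix stands for that multiple of the identity. In the statements of theorems, $c$, $C$, $b_0$ and $p_0$ are positive absolute constants. The proximal maps of $\lambda\|\cdot\|_1$ and $\lambda\|D\cdot\|_1$ are $\mathcal S_\lambda$ and $\mathcal T_\lambda$. They satisfy $\prox_g=\mathcal S_{\lambda_1}\circ\mathcal T_{\lambda_2}$ \cite{FHHT}.

\begin{definition}[Pulse trains]\label{def:signal}
Fix an integer $b\ge2$, a number $p\in(0,1]$, and the law of an amplitude $a$ with $1\le|a|\le2$. A random window $X\in\R^{5b}$ equals $0$ with probability $1-p$. Otherwise
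\[
X=a\,\mathbf 1_{(U,V]},
\]
where $U$ is uniform on $(b,2b]$, $V$ is uniform on $(3b,4b]$, and $a,U,V$ are independent. The signal $x\in\R^n$, $n=5bN$, is the concatenation of $N$ independent copies of $X$.
\end{definition}

The mean sparsity and the mean gradient sparsity are
\[
s_r=\E\|x\|_0=2bpN,\qquad s_g=\E\|Dx\|_0=2pN.
\]
Thus $s_r/s_g=b$ and $s_r/n=2p/5$ can be varied independently.

The matrix $A$ has independent $\mathcal N(0,1/m)$ entries and is independent of $x$. We let $N\to\infty$ with the law of $X$ fixed and $m/N\to\kappa\in(0,\infty)$. Ratios such as $m/s_g$ denote their limits. Expectations are taken with $A$ fixed unless we say otherwise. \emph{With high probability} means with probability tending to one over $A$.

\begin{definition}[Norm-bounded networks]\label{def:net}
The class $\Net(L,K)$ consists of the maps
\[
h_0=y,\qquad h_\ell=\phi_\ell\big(W_\ell(h_0,\dots,h_{\ell-1})\big)\quad(1\le\ell\le L),\qquad \net(y)=W_{L+1}(h_0,\dots,h_L)+w_0,
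\]
where $w_0$ is a vector and the matrices satisfy $\|W_\ell\|\le K$. The activation $\phi_\ell$ splits its argument into at most $Kn$ disjoint groups of at most $K$ coordinates. It applies a real-valued $K$-Lipschitz function to each group, and these functions may all differ.
\end{definition}

The weights and activations may depend in any way on $A$ and on the law of $x$. The constant $K$ may depend on $L$, $\kappa$ and the law of $X$, but not on $n$. The class allows biases, skip connections, and tied or untied weights. Since $W_\ell$ can copy coordinates, a Lipschitz denoiser applied to each window counts as one layer. A \emph{ReLU network} is a member whose activations all have the form $z\mapsto\max\{z+\theta,0\}$.

We shall use the following recovery criterion.

\begin{lemma}[{\cite{Tropp}}]\label{lem:tropp}
Let $x$ be fixed, $z\sim\mathcal N(0,I_n)$ and $\Delta=\E\dist^2(z,\partial g(x))$. If $t>0$ and $m>(\sqrt\Delta+t)^2+1$, then $x$ is the unique solution of \eqref{eq:l1tv} with probability at least $1-e^{-t^2/2}$.
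\end{lemma}

\section{Recovery guarantees for learned solvers}\label{sec:recovery}

We measure the recovery of the jumps by the error in $Dx$. The zero estimate has error $\E\|Dx\|^2$, which lies between $s_g$ and $4s_g$.

\begin{theorem}\label{thm:main}
Let $x$ be a pulse train with $b\ge b_0$, in the limit described in Section \ref{sec:prelim}. Let $L\ge1$, and let $m_L$ be given by \eqref{eq:mL}.
\begin{itemize}
\item[{\rm(a)}] If $m\le c\,m_L$, then for every $K$, with high probability every network in $\Net(L,K)$ satisfies
\[
\E\|D\net(y)-Dx\|^2\ge0.9\,\E\|Dx\|^2.
\]
\item[{\rm(b)}] If $m\ge C\,m_L$, then there is a $K$ such that with high probability some ReLU network in $\Net(L,K)$ satisfies
\[
\E\|\net(y)-x\|^2\le0.01\,s_g,\qquad\text{and hence}\qquad\E\|D\net(y)-Dx\|^2\le0.04\,\E\|Dx\|^2.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Table \ref{tab} lists the first few depths. Sparsity lowers the second term of \eqref{eq:mL} exactly when $s_r/s_g<(n/s_g)^{L/(L+1)}$. If the plateaus have bounded length, then $m_L$ is of order $s_r\log(n/s_r)$ already for $L=1$. The dependence on depth is thus caused by long plateaus, and it is absent for ordinary sparsity.
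\end{remark}

\begin{table}[ht]
\centering
\caption{Order of the sampling number for pulse trains. The term $s_g\log(n/s_r)$ is to be added in the first three rows. The last row is an upper bound.}\label{tab}
\begin{tabular}{ll}
\toprule
Method & Sampling number\\
\midrule
One layer & $\min\{s_r,\ n^{1/2}s_g^{1/2}\}$\\
Two layers & $\min\{s_r^{1/2}s_g^{1/2},\ n^{1/3}s_g^{2/3}\}$\\
Three layers & $\min\{s_r^{1/3}s_g^{2/3},\ n^{1/4}s_g^{3/4}\}$\\
Convex program \eqref{eq:l1tv} & $s_g\log^2(n/s_g)$\\
\bottomrule
\end{tabular}
\end{table}

Theorem \ref{thm:main} follows from error bounds that hold at general sampling rates. Put
\begin{equation}\label{eq:param}
\alpha=\frac m{s_g},\qquad\Lambda=\min\Big\{\frac{s_r}{s_g},\frac nm\Big\},\qquad\beta=\max\{1,624\alpha\}.
\end{equation}
Then $\kappa=2p\alpha$ and $n/m=5b/\kappa$.

\begin{theorem}\label{thm:risk}
Let $x$ be a pulse train, in the same limit, and let $L\ge1$. For every $K$, statements {\rm(a)} and {\rm(b)} hold with high probability for all networks in $\Net(L,K)$.
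\begin{itemize}
\item[{\rm(a)}] We have $\E\|D\net(y)-Dx\|^2\ge(1-C\beta^L/\Lambda)\E\|Dx\|^2$. If $\Lambda\ge40\beta^L$, then also
\[
\E\|\net(y)-x\|^2\ge c\,s_g\Lambda\beta^{-L}.
\]
\item[{\rm(b)}] If $p\le p_0$ and $\alpha\le\frac1{30}\log(1/p)$, then $\E\|D\net(y)-Dx\|^2\ge0.9\,\E\|Dx\|^2$ and $\E\|\net(y)-x\|^2\ge0.9\,\E\|x\|^2$.
\item[{\rm(c)}] Conversely, if $\alpha\ge C\log(n/s_r)$, then there is a $K$ such that with high probability some ReLU network in $\Net(L,K)$ satisfies
\[
\E\|\net(y)-x\|^2\le18\,s_g\Lambda\,(C/\alpha)^L.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The squared error per jump can be read as the number of samples over which an edge is blurred. By (c), two layers give a small relative $\ell^2$ error when $\alpha$ is large, in line with the experiments in \cite{LWJ}. By (a), the edges stay blurred until $\beta^L$ reaches the order of $\Lambda$. For example, take $p=1$ and $m$ of order $s_g\log^2(n/s_g)$, which suffices for the convex program. For large $n/s_g$, the least depth that locates the jumps is then of order $\log(n/s_g)/\log\log(n/s_g)$.
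\end{remark}

The lower bounds rest on a comparison with denoising a single window. For a square-integrable random vector $X\in\R^d$ and an independent $Z\sim\mathcal N(0,I_d)$, define
\[
M(t)=\E\Cov(X\mid X+\sqrt t\,Z)\quad(0<t<\infty),\qquad M(\infty)=\Cov(X).
\]
The matrix $M(t)$ increases with $t$. A map defined on $\R^d$ acts on $\R^{dN}$ window by window.

\begin{proposition}\label{prop:compare}
Let $x$ consist of $N$ independent copies of a square-integrable $X\in\R^d$, and let $m/N\to\kappa$. Put $t_0=\infty$, and suppose that $t_1,\dots,t_{L+1}\in(0,\infty)$ satisfy
\begin{equation}\label{eq:sub}
\tr\big[M(t_\ell)(M(t_\ell)+t_{\ell+1})^{-1}\big]>\kappa,\qquad0\le\ell\le L.
\end{equation}
Fix a matrix $B$ with $d$ columns, a constant $K$ and $\epsilon>0$. With high probability, every network in $\Net(L,K)$ with the same output dimension as $Bx$ satisfies
\begin{equation}\label{eq:compare}
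\frac1N\E\|\net(y)-Bx\|^2\ge t_{L+1}\tr\big[B\,M(t_L)(M(t_L)+t_{L+1})^{-1}B^\top\big]-\epsilon.
\end{equation}
\end{proposition}

The left side of \eqref{eq:sub} is the effective number of directions in which the denoising error exceeds $t_{\ell+1}$. The right side is the number of measurements per window.

\section{Fast learned solvers for the $\ell^1$-TV model}\label{sec:solver}

\subsection{Limits of LPGM-ISTA}

The solver of \cite{LWJ} starts from $x^0=0$ and applies the layers
\begin{equation}\label{eq:lpgm}
x^{k+1}=\mathcal T_{\lambda_2t}\Big(\big(1-\tfrac tu\big)x^k+\tfrac tu\,\mathcal S_{\lambda_1u}(W_xx^k+W_yy)\Big).
\end{equation}
The map $\mathcal T$ couples all coordinates, so \eqref{eq:lpgm} is not literally of the form in Definition \ref{def:net}. It obeys the same bounds.

\begin{theorem}\label{thm:lpgm}
Let the parameters in \eqref{eq:lpgm} depend arbitrarily on $A$ and on the layer, with $u,t>0$ and $\lambda_1,\lambda_2\ge0$. Suppose that $\|W_x\|$, $\|W_y\|$, $t/u$ and $\lambda_2t$ are bounded independently of $n$. Then the lower bounds in Theorems \ref{thm:main} and \ref{thm:risk} hold for $\net(y)=x^L$.
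\end{theorem}

\subsection{Construction of a nearly optimal solver}

Our constructions unroll AMP, which is recalled in Algorithm \ref{alg}. Each $f_k:\R^{5b}\to\R^{5b}$ is a Lipschitz map acting window by window.

\begin{algorithm}[ht]
\caption{Unrolled AMP}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: $y$, $A$ and maps $f_0,f_1,\dots$
\STATE \textbf{Initialization}: $x^0=0$, $z^0=y$, $\tau_0=\kappa^{-1}\E\|X\|^2$.
\STATE \textbf{General step}: for $k=0,1,\dots$, set
\STATE \quad (a) $x^{k+1}=f_k(x^k+A^\top z^k)$;
\STATE \quad (b) $z^{k+1}=y-Ax^{k+1}+\kappa^{-1}\E[\operatorname{div}f_k(X+\sqrt{\tau_k}Z)]\,z^k$;
\STATE \quad (c) $\tau_{k+1}=\kappa^{-1}\E\|f_k(X+\sqrt{\tau_k}Z)-X\|^2$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[{\cite{BMN}}]\label{lem:se}
If the $f_k$ are Lipschitz and all $\tau_k$ are positive, then for each fixed $k$ we have $\|x^k-x\|^2/m\to\tau_k$ in probability over $(A,x)$.
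\end{lemma}

This is the compressed sensing form of the state evolution in \cite{BMN}. The limits assumed there exist here by the law of large numbers over the windows. Each $\tau_k$ is positive because $X$ is not constant. Since $x$ has bounded entries and $\|A\|$ is bounded with high probability, we also have $\E\|x^k-x\|^2/m\to\tau_k$ in probability over $A$.

A step with a linear $f_k$ is absorbed into the weights and costs no layer. Hence a run with $L$ nonlinear steps belongs, with high probability, to $\Net(L,K)$ for a fixed $K$. We begin with finitely many linear averaging steps, specified in Lemma \ref{lem:start}. They account for the exponent $1/(L+1)$ in \eqref{eq:mL}.

\begin{theorem}\label{thm:prox}
Let $x$ be a pulse train, in the limit of Section \ref{sec:prelim}. Put
\[
\nu=\sqrt{8\log(n/s_g)},\qquad\lambda_1=\nu/\sqrt b,\qquad\lambda_2=\nu\sqrt{2b},\qquad Q=C\log^2(n/s_g).
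\]
\begin{itemize}
\item[{\rm(a)}] If $m\ge2Qs_g$, then \eqref{eq:l1tv} recovers $x$ exactly with probability tending to one over $(A,x)$.
\item[{\rm(b)}] Run Algorithm \ref{alg} with the linear steps of Lemma \ref{lem:start}, followed by $L$ steps with $f_k=\mathcal S_{\lambda_1\sqrt{\tau_k}}\circ\mathcal T_{\lambda_2\sqrt{\tau_k}}$ on each window. With high probability, the output satisfies
\[
\E\|\net(y)-x\|^2\le18\,s_g\Lambda\,(Q/\alpha)^L.
\]
The right side is at most $0.01\,s_g$ when $m\ge1800\,Q\,m_L$.
\end{itemize}
\end{theorem}

\section{Technical proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:compare}}

The strategy is to build a reference network whose error is asymptotically uncorrelated with every network of the same depth. The proof is an induction on the depth, and the induction step follows a perturbation of the input through the layers. In this subsection, \emph{bounded} means uniformly in $n$, and constants may depend on all fixed parameters.

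We first give two lemmas on perturbations. Let $\omega$ be a standard Gaussian vector whose dimension depends on $n$, and let $\nabla$ denote the Jacobian in $\omega$. A sequence of vector-valued $C^1$ maps $v=v(\omega)$ is \emph{slow} if
\[
\sup_\omega(\|v\|+\|\nabla v\|)\ \text{is bounded}\qquad\text{and}\qquad\E\|\nabla v\|\to0.
\]
It is \emph{flat} if it is slow and $\E\|v\|_\infty\to0$. Sums, concatenations and inner products of slow maps are slow. So are their images under deterministic matrices of bounded norm.

\begin{lemma}\label{lem:slow}
Let $v$ be slow.
\begin{itemize}
\item[{\rm(a)}] We have $\sup_{\|e\|\le1}\Var\langle e,v\rangle\to0$.
\item[{\rm(b)}] If $\|\E v\|_\infty\to0$, then $v$ is flat.
\item[{\rm(c)}] Let $z(\omega)$ be $C^1$ with bounded Jacobian, and split it into disjoint groups $z_i$. Let $P$ be block diagonal with $C^1$ blocks $P_i(z_i)$, possibly rectangular. Suppose that the sizes, norms and first derivatives of the blocks are bounded. If $v$ is flat, then so is $Pv$.
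\end{itemize}
\end{lemma}

\begin{proof}
The Gaussian Poincar\'e inequality gives $\Var\langle e,v\rangle\le\E\|\nabla v\|^2$, which proves (a). Applying the same inequality to each $v_j^2$ gives
\[
\E\|v\|_\infty^4\le\sum_j\Var(v_j^2)+\sum_j(\E v_j^2)^2\le4\E\big[\|v\|^2\|\nabla v\|^2\big]+\E\|v\|^2\,\max_j\E v_j^2.
\]
Together with (a), this proves (b). For (c), we have $\|Pv\|_\infty\le C\|v\|_\infty$, and the product rule gives $\|\nabla(Pv)\|\le C\|\nabla v\|+C\|v\|_\infty\|\nabla z\|$.
\end{proof}

Call a sequence of networks in $\Net(L,K)$ \emph{smooth} if its activations are $C^2$ with bounded second derivatives.

\begin{lemma}\label{lem:cone}
Let $y(\omega)$ be $C^1$ with bounded Jacobian, and let $\dot y$ be slow. For a smooth network with layers $h_0,\dots,h_{\ell+1}$, put $\dot h_k=(\partial h_k/\partial y)\,\dot y$. If $\|\E\dot h_k\|\to0$ for all $k\le\ell$, then $\dot h_k$ is slow for all $k\le\ell+1$.
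\end{lemma}

\begin{proof}
The map $\dot h_0=\dot y$ is slow. Suppose that $\dot h_0,\dots,\dot h_{k-1}$ are slow, where $k\le\ell+1$. Then $W_k(\dot h_0,\dots,\dot h_{k-1})$ is slow and its mean tends to zero. It is flat by Lemma \ref{lem:slow}(b). Multiplying it by the block diagonal Jacobian of $\phi_k$ gives $\dot h_k$, which is flat by Lemma \ref{lem:slow}(c).
\end{proof}

\paragraph{A regular model.}
Until the last paragraph of this subsection, assume that the windows and the data are
\begin{equation}\label{eq:regular}
x_{[i]}=\psi(\xi_i)+\sigma\xi_i',\qquad y=Ax+\sigma w.
\end{equation}
Here $\sigma>0$, $\psi\in C_c^\infty(\R;\R^d)$, and $\omega=(\xi,\xi',w)$ is standard Gaussian. The subscript $[i]$ selects the $i$th window. The symbols $X$ and $M$ now refer to this window law.

Let $\mathsf s$ be minus the gradient of the log-density of $X$. For $t\ge0$, the vector $X+\sqrt tZ$ is a bounded vector plus an independent nondegenerate Gaussian. The derivatives of order at least two of its log-density are affine functions of posterior cumulants of the bounded part, so they are bounded. Hence $\mathsf s$ has bounded first and second derivatives. By Tweedie's formula, so does the posterior mean of $X$ given $X+\sqrt tZ$.

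Set $\gamma_0=0$ and define
\[
M_\ell=M(1/\gamma_\ell),\qquad\Gamma_\ell=M_\ell^{-1}-\gamma_\ell.
\]
Here $M_\ell\succ0$, and comparison with the best linear estimator gives $\Gamma_\ell\succeq\Cov(X)^{-1}\succ0$. Let $\gamma_{\ell+1}$ be the positive root of
\begin{equation}\label{eq:gamma}
\sigma^2\gamma+\kappa^{-1}\tr\big[\gamma(\Gamma_\ell+\gamma)^{-1}\big]=1.
\end{equation}
The root is unique because the left side increases from $0$ to $\infty$. Put $R_\ell=(\Gamma_\ell+\sigma^{-2}A^\top A)^{-1}$.

\begin{lemma}\label{lem:resolvent}
Almost surely, $\|A\|$ is bounded and the entries of $R_\ell-(\Gamma_\ell+\gamma_{\ell+1})^{-1}$ tend to zero uniformly.
\end{lemma}

\begin{proof}
The bound on $\|A\|$ is standard. Drop the index $\ell$, and in this proof take expectations over $A$. Since $\|R\|\le\|\Gamma^{-1}\|$ and $\|AR\|^2\le\sigma^2\|R\|$, each entry of $R$ is a $C$-Lipschitz function of $A$ in the Frobenius norm. It therefore deviates from its mean by more than $n^{-1/4}$ with probability at most $2e^{-c\sqrt n}$. By the Borel--Cantelli lemma it suffices to identify $\E R$.

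Gaussian integration by parts gives
\[
\E[RA^\top A]=\E R-\frac1{m\sigma^2}\E\big[(R+\tr R)RA^\top A\big].
\]
Substitute $RA^\top A=\sigma^2(I-R\Gamma)$, and put $\theta=\sigma^2+\E\tr R/m$. Since $\tr R/m$ concentrates, we obtain $\theta(I-(\E R)\Gamma)=\E R+o(1)$ in spectral norm. Thus $\E R=(\Gamma+1/\theta)^{-1}+o(1)$. Taking traces shows that every limit point of $1/\theta$ solves \eqref{eq:gamma}.
\end{proof}

Fix a sequence of matrices with these properties for all $\ell\le L$. Let $\eta_\ell(r)=\E[X\mid X+\gamma_\ell^{-1/2}Z=r]$. The reference network is the following matrix-valued form of vector AMP \cite{OW,MaPing,RSF}. Start from $q_0=\Gamma_0\E x$ and put
\begin{gather*}
\hat x_\ell=R_\ell(q_\ell+\sigma^{-2}A^\top y),\qquad r_{\ell+1}=\gamma_{\ell+1}^{-1}\big((\Gamma_\ell+\gamma_{\ell+1})\hat x_\ell-q_\ell\big),\\
q_{\ell+1}=M_{\ell+1}^{-1}\eta_{\ell+1}(r_{\ell+1})-\gamma_{\ell+1}r_{\ell+1}.
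\end{gather*}
Both $\hat x_\ell$ and $r_{\ell+1}$ are outputs of smooth networks with $\ell$ layers. Define
\[
\zeta_\ell=\gamma_\ell(r_\ell-x),\qquad\varphi_\ell=\Gamma_\ell x-q_\ell,\qquad T_\ell=\mathsf s(x)-\varphi_\ell,\qquad u=\mathsf s(x)-\sigma^{-1}A^\top w.
\]
Integration by parts shows that $u$ is uncorrelated with every Lipschitz function of $y$, and that $\Cov(x,u)=I$. Direct substitution gives $\varphi_0=\Gamma_0(x-\E x)$ and
\begin{align}
\varphi_\ell&=M_\ell^{-1}\big(x-\eta_\ell(x+\zeta_\ell/\gamma_\ell)\big)+\zeta_\ell\qquad(\ell\ge1),\label{eq:phi}\\
x-\hat x_\ell&=R_\ell(u-T_\ell),\label{eq:err}\\
\zeta_{\ell+1}&=H_\ell\varphi_\ell+G_\ell w,\label{eq:zeta}\\
\mathsf s(x)-\zeta_{\ell+1}&=H_\ell T_\ell+(I-H_\ell)u.\label{eq:score}
\end{align}
Here $H_\ell=I-(\Gamma_\ell+\gamma_{\ell+1})R_\ell$ and $G_\ell=\sigma^{-1}(I-H_\ell)A^\top$. Both have bounded norm, and the entries of $H_\ell$ tend to zero uniformly by Lemma \ref{lem:resolvent}.

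Let $P_\ell$ and $P'_\ell$ be the partial Jacobians of \eqref{eq:phi} in $\zeta_\ell$ and in $x$, with $P'_0=\Gamma_0$. These matrices and their transposes satisfy the hypotheses of Lemma \ref{lem:slow}(c). Put
\[
J_{\ell,\ell}=H_\ell,\qquad J_{\ell,k}=H_\ell P_\ell H_{\ell-1}\cdots P_{k+1}H_k\quad(0\le k<\ell).
\]

We write $Y\approx0$ for a matrix or vector with $\|Y\|_F^2=o(n)$. A property holds for \emph{almost all} indices if, after $o(n)$ indices are discarded for each $n$, it holds along every sequence of remaining indices. If $Y\approx0$, then almost all rows and columns of $Y$ tend to zero in norm. Conversely, $Y\approx0$ if it has $O(n)$ columns of bounded norm and almost all of them tend to zero. The same holds for rows.

\begin{lemma}\label{lem:orth}
For $0\le\ell\le L$ the following statements hold.
\begin{itemize}
\item[$(\mathrm A_\ell)$] We have $\E\varphi_\ell\approx0$. For every smooth network with $\ell$ layers, $\Cov\big((x,h_0,\dots,h_\ell),T_\ell\big)\approx0$.
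\item[$(\mathrm B_\ell)$] For each $k\le\ell$, almost all rows of $J_{\ell,k}$ are flat.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\E\varphi_0=0$, $\Cov(x,T_0)=0$ and $\Cov(w,T_0)=0$, which gives $(\mathrm A_0)$. The rows of each $H_\ell$ are deterministic and flat, which gives $(\mathrm B_0)$.

Assume $(\mathrm A_\ell)$ and $(\mathrm B_\ell)$. Write $\zeta,r,\gamma,\eta$ for the objects with index $\ell+1$. By \eqref{eq:zeta} and \eqref{eq:score},
\begin{equation}\label{eq:known}
\E\zeta\approx0,\qquad\Cov(h,\mathsf s(x)-\zeta)\approx0,
\end{equation}
whenever $h$ is a layer or an output of a smooth network with at most $\ell$ layers.

\emph{Step 1: a direction that represents $\zeta_j$.} Regard $\zeta$ as a function of $(x,w)$. The chain rule gives
\[
\partial_x\zeta=\sum_{k=0}^\ell J_{\ell,k}P'_k,\qquad\partial_w\zeta=G_\ell+\sum_{k=1}^\ell J_{\ell,k}P_kG_{k-1}.
\]
By $(\mathrm B_\ell)$ and Lemma \ref{lem:slow}(c), almost all rows of $\partial_x\zeta$ are flat, and almost all rows of $\partial_w\zeta$ are slow. The Jacobian of $x$ in $(\xi,\xi')$ also satisfies the hypotheses of Lemma \ref{lem:slow}(c). Thus, for almost all coordinates $j$, the gradient $\nabla\zeta_j$ is slow and its $(\xi,\xi')$ part is flat. By Jensen's inequality the same holds for
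\[
v_j(\omega)=\int_0^1\E_{\tilde\omega}\big[(\nabla\zeta_j)(t\omega+\sqrt{1-t^2}\,\tilde\omega)\big]\,dt,
\]
where $\tilde\omega$ is an independent copy of $\omega$.

Let $\partial_j^*$ denote differentiation in $\omega$ along $v_j$, and put $\mathcal D_j=\partial_{x_j}-\partial_j^*$. Then $\partial_j^*x$ is flat. The Gaussian covariance identity \cite{NP} and integration by parts in $x_j$ give
\begin{equation}\label{eq:stein}
\E\partial_j^*\Phi=\Cov(\zeta_j,\Phi),\qquad\E\mathcal D_j\Phi=\Cov(\mathsf s_j(x)-\zeta_j,\Phi)
\end{equation}
for every $C^1$ function $\Phi(x,w)$ whose gradient has polynomial growth.

\emph{Step 2: the law of one window.} The following limits hold for almost all windows $i$ and all coordinates $j,j'$ in window $i$. By flatness, $\partial_j^*x_{j'}\to0$ and $\partial_{x_j}\zeta_{j'}\to0$ in $L^2$. The scalar $\partial_j^*\zeta_{j'}=\langle v_j,\nabla\zeta_{j'}\rangle$ is slow, so its variance tends to zero. Also $\E\mathcal D_jr_{j'}\to0$, by \eqref{eq:known} with $h=r$ and \eqref{eq:stein}. Since $r=x+\zeta/\gamma$, these facts give
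\begin{equation}\label{eq:local}
\partial_j^*\zeta_{j'}\to\gamma\delta_{jj'},\qquad\mathcal D_jx_{j'}\to\delta_{jj'},\qquad\mathcal D_jr_{j'}\to0\qquad\text{in }L^2.
\end{equation}

Each $\zeta_j$ is a $C$-Lipschitz function of $\omega$ with mean tending to zero, so its moments are bounded. Apply the first identity in \eqref{eq:stein} to complex exponentials of $(x_{[i]},\zeta_{[i]})$. It follows that the characteristic function $\chi(\theta,\theta')$ of any limit law satisfies $\partial_{\theta'}\chi=-\gamma\theta'\chi$. Hence
\begin{equation}\label{eq:law}
(x_{[i]},r_{[i]})\ \Rightarrow\ (X,Y),\qquad Y=X+\gamma^{-1/2}Z.
\end{equation}
By \eqref{eq:phi}, $\E\varphi_{\ell+1,[i]}\to0$ for almost all $i$. For every $i$ its norm is at most $C(1+\|\E\zeta_{[i]}\|)$. Since $\E\zeta\approx0$, we get $\E\varphi_{\ell+1}\approx0$.

\emph{Step 3: proof of $(\mathrm A_{\ell+1})$.} Take a smooth network with $\ell+1$ layers, and put $\bar h=(x,h_0,\dots,h_{\ell+1})$. For almost all $j$, the vectors $\mathcal D_jx$ and $\mathcal D_jy=A\mathcal D_jx-\sigma\partial_j^*w$ are slow. By \eqref{eq:known} and \eqref{eq:stein}, we also have $\|\E\mathcal D_jh_k\|\to0$ for $k\le\ell$ and almost all $j$. Lemma \ref{lem:cone} shows that $\mathcal D_j\bar h$ is slow.

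Take any sequence of windows $i$ in which these properties and Step 2 hold for every coordinate. Take any unit vectors $e$, and put $F=\langle e,\bar h-\E\bar h\rangle$. The moments of $F$ are bounded. By Lemma \ref{lem:slow}(a), every subsequence has a further subsequence along which
\[
(x_{[i]},r_{[i]},F)\Rightarrow(X,Y,F_\infty),\qquad\mathcal D_jF\to c_j\ \text{in }L^2,
\]
for some constant vector $(c_j)\in\R^d$. Here we identify $j$ with its position in the window.

Let $\pi(x,r)$ be the density of $(X,Y)$. It is smooth and positive, and $-\partial_x\log\pi=\mathsf s(x)-\gamma(r-x)$. Apply the second identity in \eqref{eq:stein} to $\Psi(x_{[i]},r_{[i]})F$, where $\Psi\in C_c^\infty(\R^{2d})$. Passing to the limit with \eqref{eq:local} gives
\[
-\int f\,\partial_{x_j}(\Psi\pi)=c_j\int\Psi\pi,\qquad f(x,r)=\E[F_\infty\mid X=x,Y=r].
\]
Thus $\partial_{x_j}f=c_j$ in the sense of distributions. Hence $f(x,r)=\sum_jc_jx_j+f_0(r)$ almost everywhere, with $f_0(Y)$ square-integrable.

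By \eqref{eq:phi}, the window $T_{\ell+1,[i]}$ equals $T(x_{[i]},r_{[i]})$ for the Lipschitz function
\[
T(x,r)=-\partial_x\log\pi(x,r)-M_{\ell+1}^{-1}(x-\eta(r)).
\]
Both terms have conditional mean zero given $Y$, and $\E[T(X,Y)X^\top]=I-I=0$. Therefore $\E[T(X,Y)F_\infty]=0$. By uniform integrability, $\E[T_{\ell+1,[i]}F]\to0$.

Since $e$ was arbitrary, almost all columns of $\Cov(\bar h,T_{\ell+1})$ tend to zero. All columns are bounded by the Poincar\'e inequality. This proves $(\mathrm A_{\ell+1})$.

\emph{Step 4: proof of $(\mathrm B_{\ell+1})$.} The Jacobian of $\eta$ at $Y$ is $\gamma\Cov(X\mid Y)$. By \eqref{eq:phi} and \eqref{eq:law}, the means of almost all blocks of $P_{\ell+1}$ tend to $I-M_{\ell+1}^{-1}M_{\ell+1}=0$. By Lemma \ref{lem:slow}(a), the covariance of a bounded scalar with a slow vector tends to zero in norm. Hence $(\mathrm B_\ell)$ gives $\E[P_{\ell+1}J_{\ell,k}]\approx0$, and so
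\[
\E J_{\ell+1,k}\approx0\qquad(k\le\ell).
\]
We now induct downward on $k$, starting from the flat rows of $J_{\ell+1,\ell+1}=H_{\ell+1}$. If almost all rows of $J_{\ell+1,k}$ are flat, then almost all rows of $J_{\ell+1,k-1}=J_{\ell+1,k}P_kH_{k-1}$ are slow, by Lemma \ref{lem:slow}(c). Almost all of their means tend to zero, so they are flat by Lemma \ref{lem:slow}(b).
\end{proof}

\paragraph{The bound in the regular model.}
Take a smooth network with $L$ layers. By \eqref{eq:err} and $(\mathrm A_L)$,
\[
\Cov(\net(y)-B\hat x_L,\ x-\hat x_L)\approx0,\qquad\Cov(x-\hat x_L)-R_L\approx0.
\]
A square matrix $Y\approx0$ of size $O(n)$ has trace $o(n)$. The mean squared error is at least the trace of the error covariance. Lemma \ref{lem:resolvent} therefore gives
\begin{equation}\label{eq:regularbound}
\liminf\frac1N\E\|\net(y)-Bx\|^2\ge\tr\big[B(\Gamma_L+\gamma_{L+1})^{-1}B^\top\big].
\end{equation}

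Suppose that \eqref{eq:sub} holds. If $\gamma_\ell\le1/t_\ell$, then $\Gamma_\ell\preceq M_\ell^{-1}\preceq M(t_\ell)^{-1}$. The left side of \eqref{eq:gamma} then exceeds $1$ at $\gamma=1/t_{\ell+1}$, so $\gamma_{\ell+1}\le1/t_{\ell+1}$. By induction,
\[
(\Gamma_L+\gamma_{L+1})^{-1}\succeq\big(M(t_L)^{-1}+1/t_{L+1}\big)^{-1}=t_{L+1}M(t_L)(M(t_L)+t_{L+1})^{-1}.
\]

\paragraph{Removal of the regularity assumptions.}
Mollifying each activation at scale $\epsilon'$ preserves its Lipschitz constant and gives a smooth network. Since the width is at most $Kn$, the output changes by at most $C\epsilon'\sqrt n$, uniformly in $y$. Thus \eqref{eq:regularbound} holds for every sequence in $\Net(L,K)$, and hence for the infimum over this class.

Now let $X$ be any square-integrable vector. It has the law of a measurable function of one Gaussian variable. We can therefore couple it with windows $X^{(k)}$ of the form \eqref{eq:regular} such that $\sigma_k\to0$ and $X^{(k)}\to X$ in $L^2$. For fixed $t$, the posterior mean functions are ratios of Gaussian convolutions and converge locally uniformly. The posterior means thus converge in probability. Their squared norms are uniformly integrable, so the matrices $M(t)$ converge. In particular, the strict inequalities \eqref{eq:sub} hold for $X^{(k)}$ when $k$ is large.

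All networks in $\Net(L,K)$ share a Lipschitz constant. Replacing $(X,0)$ by $(X^{(k)},\sigma_k)$ therefore changes $(N^{-1}\E\|\net(y)-Bx\|^2)^{1/2}$ by at most $C(\|X^{(k)}-X\|_{L^2}+\sigma_k)$. Letting $n\to\infty$ and then $k\to\infty$ proves \eqref{eq:compare}. \qed

\subsection{Proof of Theorem \ref{thm:risk}}

We return to the window $X$ of Definition \ref{def:signal}. The next lemma shows that the error in locating a jump is spread over many directions. This is what prevents a trained matrix from removing it.

\begin{lemma}\label{lem:spectrum}
Let $t\in(0,\infty]$, and let $h$ be an integer with $1\le h\le\min\{t,b/2\}$.
\begin{itemize}
\item[{\rm(a)}] The matrix $M(t)$ has at least $b/(4h)$ eigenvalues that are at least $ph^2/(13b)$.
\item[{\rm(b)}] We have $\tr[DM(t)D^\top]\ge(1-e^8/h)\E\|DX\|^2$ and $\|DM(t)D^\top\|\le b^{-1}\E\|DX\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
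For the lower bounds we may take $t=h$, by monotonicity. Revealing extra information can only decrease the mean posterior covariance.

(a) Choose $\lfloor b/(2h)\rfloor\ge b/(4h)$ disjoint intervals of length $2h$ in $(b,2b]$. In each interval, pair every $u$ in the first half with $u+h$. If $X\ne0$ and $U$ is paired, reveal $a$, $V$ and the pair containing $U$. Otherwise reveal $X$.

Given the pair $\{u,u+h\}$, the posterior covariance is
\[
\varpi(1-\varpi)\,a^2\,\mathbf 1_{(u,u+h]}\mathbf 1_{(u,u+h]}^\top,
\]
where $\varpi$ is the posterior probability that $U=u$. The two hypotheses are equally likely, and their means are at distance at most $2\sqrt t$. Hence $\E\varpi(1-\varpi)\ge\frac12\E\min\{\varpi,1-\varpi\}\ge\frac12\Pr(\mathcal N(0,1)>1)\ge\frac1{13}$.

The resulting lower bound on $M(t)$ is block diagonal over the chosen intervals. On the normalized indicator of one interval, its quadratic form is at least $p\cdot\frac{2h}b\cdot\frac1{13}\cdot\frac h2$. Each block thus has an eigenvalue of the required size.

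(b) For a nonzero window, $DX=a(e_U-e_V)$, and the two terms lie in disjoint sets of coordinates. Partition $(b,2b]$ into intervals with lengths between $h$ and $2h$. Reveal whether $X=0$ and, if it is not, reveal $a$, $V$ and the interval containing $U$. Let $h'$ be the length of this interval. Let $f_u$ be the density of the observation given $U=u$, and let $\bar f$ be the average of these densities. By convexity of $z\mapsto1/z$, the posterior probabilities $\varpi_u$ satisfy
\[
\E\sum_u\varpi_u^2=\frac1{h'^2}\sum_u\int\frac{f_u^2}{\bar f}\le\frac1{h'}\max_{u,u'}\int\frac{f_u^2}{f_{u'}}\le\frac1h\,e^{2ha^2/t}\le\frac{e^8}h.
\]
The mean squared error for $ae_U$ is therefore at least $a^2(1-e^8/h)$. The same holds for $ae_V$. Since $\E\|DX\|^2=2p\E a^2$, the first claim follows. Finally, for every $t$,
\[
DM(t)D^\top\preceq\E[DX(DX)^\top]\preceq2p\E a^2\,\E[e_Ue_U^\top+e_Ve_V^\top]\preceq\frac{2p\E a^2}b\,I.\qedhere
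\]
\end{proof}

\textbf{Part (a).} We may assume $\Lambda\ge40\beta^L$, since otherwise the first claim is trivial for $C\ge40$.

Let $h$ be an integer with $1\le h\le\min\{t,\Lambda/40\}$, and put $J=b/(4h)$ and $\lambda=ph^2/(13b)$. Since $\Lambda\le5b/\kappa$, we have $J\ge2\kappa$. Also $J\lambda/(3\kappa)=h/(312\alpha)$. By Lemma \ref{lem:spectrum}(a),
\begin{equation}\label{eq:step}
\tr\big[M(t)(M(t)+t')^{-1}\big]\ge\frac{J\lambda}{\lambda+t'}\ge\frac65\kappa\qquad\text{for }0<t'\le\frac h{312\alpha}.
\end{equation}

Put $u_\ell=\Lambda\beta^{-\ell}/40$. For $\ell\le L$ we have $u_\ell\ge1$, and so $\lfloor u_\ell\rfloor\ge u_\ell/2$. Take $t_\ell=u_\ell$ for $1\le\ell\le L$. Since $u_{\ell+1}\le\lfloor u_\ell\rfloor/(312\alpha)$, the bound \eqref{eq:step} with $h=\lfloor u_\ell\rfloor$ gives \eqref{eq:sub} for $\ell<L$.

Write $M=M(t_L)$. By \eqref{eq:step} and continuity, there is a $t_{L+1}\ge u_L/(624\alpha)$ for which $P=M(M+t_{L+1})^{-1}$ has trace exactly $6\kappa/5$. Proposition \ref{prop:compare} now applies. For $B=I$, the trace term in \eqref{eq:compare} is
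\[
t_{L+1}\tr P\ge\frac65\cdot\frac{2p\,u_L}{624}.
\]
As $s_g=2pN$, this proves the second claim.

For the first claim, let $B$ be the difference matrix of one window, and apply the proposition to $B\net(y)$. Omitting the differences between windows can only lower the error. We have $t_{L+1}P=M-M^{1/2}PM^{1/2}$. Lemma \ref{lem:spectrum}(b) and $\kappa/b\le5/\Lambda$ give
\[
t_{L+1}\tr[DPD^\top]\ge\tr[DMD^\top]-\|DMD^\top\|\tr P\ge\Big(1-\frac{2e^8}{u_L}-\frac6\Lambda\Big)\E\|DX\|^2.
\]
This proves the first claim.

\medskip
\textbf{Part (b).} Put $t=24b/\log(1/p)$ and $S=\E XX^\top$, so that $2pb\le\tr S\le8pb$. Let $\mathcal L_v$ be the likelihood ratio of $\mathcal N(v,tI)$ to $\mathcal N(0,tI)$. Let $\E_0$ denote expectation under the latter law, and let $\E_1$ average over nonzero windows. The posterior mean is
\[
\eta=\frac{p\E_1[X\mathcal L_X]}{1-p+p\E_1\mathcal L_X}.
\]
Since $\|X\|^2\le12b$, we have $\E_0\mathcal L_X^2=e^{\|X\|^2/t}\le p^{-1/2}$. For every vector $v$, Jensen's inequality gives
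\[
\E\langle v,\eta\rangle^2\le\frac{p^2}{1-p}\E_1\big[\langle v,X\rangle^2\E_0\mathcal L_X^2\big]\le\frac{\sqrt p}{1-p}\,v^\top Sv.
\]
Thus $(1-\frac{\sqrt p}{1-p})S\preceq M(t)\preceq M(\infty)\preceq S$. Also $\|S\|/t\le\frac13p\log(1/p)$. For small $p_0$, both $M=M(t)$ and $M=M(\infty)$ therefore satisfy
\[
tM(M+t)^{-1}\succeq0.95\,S,\qquad\tr\big[M(M+t)^{-1}\big]\ge\frac{0.95}{24}\cdot2p\log(1/p)>2p\alpha=\kappa.
\]
Apply Proposition \ref{prop:compare} with $t_1=\dots=t_{L+1}=t$, and with $B=I$ or $B=D$.

\medskip
\textbf{Part (c).} We need two more lemmas.

\begin{lemma}\label{lem:start}
Finitely many linear steps of Algorithm \ref{alg} reach $\tau_k\le17\Lambda/\alpha$. Suppose that each of the next $L$ maps satisfies
\begin{equation}\label{eq:denoise}
\E\|f_k(X+\sqrt{\tau_k}Z)-X\|^2\le2pQ\tau_k.
\end{equation}
Then with high probability the output has mean squared error at most $18s_g\Lambda(Q/\alpha)^L$.
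\end{lemma}

\begin{proof}
We have $\tau_0\le8pb/\kappa=4b/\alpha$, so no step is needed if $\Lambda=b$. Otherwise $\Lambda=5b/\kappa$ and $\kappa>5$. Split the window into $J=\min\{\lfloor\kappa/2\rfloor,5b\}$ intervals whose lengths differ by at most one, and let $f_k$ average over each interval. Either all intervals are single points, or their lengths are at most $10b/J\le8\Lambda$. Only the intervals containing a jump contribute bias, so the squared bias has mean at most $16p\Lambda$. The variance is $J\tau_k$. Hence $\tau_{k+1}\le\tau_k/2+8\Lambda/\alpha$, which proves the first claim.

Under \eqref{eq:denoise} we have $\tau_{k+1}\le(Q/\alpha)\tau_k$. The second claim follows from Lemma \ref{lem:se} and $m/s_g\to\alpha$.
\end{proof}

\begin{lemma}\label{lem:relu}
There is an absolute constant $Q_0\ge1$ with the following property. If $\tau>0$ and $16\tau\log(1/p)\le b$, then some ReLU network $f$ on $\R^{5b}$ with one hidden layer satisfies $\E\|f(X+\sqrt\tau Z)-X\|^2\le2pQ_0\tau$.
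\end{lemma}

\begin{proof}
Such networks are dense in $L^2$ of any finite measure, by \cite{Hornik} applied to a bounded difference of two ReLUs. It therefore suffices to find a measurable estimator with error at most $Cp\tau$.

Let $Y=X+\sqrt\tau Z$, and put $a=0$ if $X=0$. Let $\hat a$ be the mean of $Y$ over $(2b,3b]$, so that $\hat a-a\sim\mathcal N(0,\tau/b)$. Return $0$ if $|\hat a|\le1/2$. Otherwise return $\hat a\mathbf 1_{(\hat U,\hat V]}$, where $\hat U\in(b,2b]$ and $\hat V\in(3b,4b]$ maximize
\[
\sum_{\hat U<i\le\hat V}\big(\sign(\hat a)Y_i-\tfrac12\big).
\]
On the event $|\hat a-a|\ge1/2$, the squared error is at most $Cb(\hat a-a)^2$. This event contributes at most $C\tau e^{-b/(16\tau)}\le Cp\tau$ to the mean.

Off this event, a zero window is estimated exactly. A nonzero window has $\sign\hat a=\sign a$ and squared error at most
\[
6b(\hat a-a)^2+8|\hat U-U|+8|\hat V-V|.
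\]
Consider the objective with the correct sign. As one endpoint moves away from its true position, the objective changes by a Gaussian random walk $S_j$. Its steps have mean at most $-1/2$ and variance $\tau$, so $\exp(S_j/(2\tau)+j/(8\tau))$ is a supermartingale. The maximal inequality gives $\Pr(|\hat U-U|\ge j)\le2e^{-j/(8\tau)}$, and hence $\E|\hat U-U|\le16\tau$. The same holds for $\hat V$. Nonzero windows therefore contribute at most $Cp\tau$.
\end{proof}

Suppose that $\alpha\ge C\log(n/s_r)=C\log(5/(2p))$ with $C$ large. Then $\alpha\ge Q_0$, and every $\tau\le17\Lambda/\alpha$ satisfies the condition of Lemma \ref{lem:relu}. After the linear steps, choose each $f_k$ by that lemma. The numbers $\tau_k$ then do not increase, so the condition continues to hold. Lemma \ref{lem:start} with $Q=Q_0$ proves (c). \qed

\subsection{Proof of Theorem \ref{thm:main}}

Put $\mu=\min\{b^{1/L},(n/s_g)^{1/(L+1)}\}\ge1$, so that $m_L/s_g=\log(5/(2p))+\mu$. Since $\Lambda=\min\{b,(n/s_g)/\alpha\}$, we have
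\begin{equation}\label{eq:mu}
\Lambda\ge\mu^L\ \text{ if }\alpha\le\mu,\qquad\Lambda\le\mu^L\ \text{ if }\alpha\ge\mu.
\end{equation}

(a) Let $c'<1/624$ be a small absolute constant. If $c$ is small enough, then $m\le cm_L$ implies that either $\alpha\le c'\mu$ or the hypotheses of Theorem \ref{thm:risk}(b) hold. Indeed, for $p>p_0$ the logarithm is bounded by a constant multiple of $\mu$. The second case is immediate, so assume $\alpha\le c'\mu$.

If $\beta=1$, then $\Lambda=b$ and $\beta^L/\Lambda\le1/b_0$. If $\beta>1$, then \eqref{eq:mu} gives $\beta^L/\Lambda\le(624c')^L\le624c'$. In both cases Theorem \ref{thm:risk}(a) gives the claim when $b_0$ is large and $c'$ is small.

(b) Let $C_1\ge1$ be the constant in Theorem \ref{thm:risk}(c). If $m\ge1800C_1m_L$, then that result applies. By \eqref{eq:mu}, the error is at most $18s_g(C_1\mu/\alpha)^L\le0.01s_g$. The bound for the gradient follows from $\|D\|\le2$ and $\E\|Dx\|^2\ge s_g$. \qed

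\subsection{Proof of Theorem \ref{thm:lpgm}}

Let $\mathcal T^{(q)}_\lambda$ be the TV proximal map with every $q$th difference omitted. It acts separately on blocks of at most $q$ coordinates. The optimality condition for $v=\mathcal T_\lambda(z)$ is $z-v=\lambda D^\top\chi$, where $\chi$ is a subgradient of the $\ell^1$ norm at $Dv$. Let $\chi'$ be the part of $\chi$ on the omitted differences. Then $v=\mathcal T^{(q)}_\lambda(z-\lambda D^\top\chi')$. Since proximal maps are nonexpansive,
\[
\|\mathcal T_\lambda(z)-\mathcal T^{(q)}_\lambda(z)\|\le\lambda\|D^\top\chi'\|\le2\lambda\sqrt{n/q}.
\]

Replace $\mathcal T$ by $\mathcal T^{(q)}$ in \eqref{eq:lpgm}. The layers have Lipschitz constants that are bounded independently of $q$ and $n$. Hence the output changes by $O(\sqrt{n/q})$, uniformly in $y$. Each coordinate of a new layer is a Lipschitz function of at most $q$ coordinates of $x^k$ and $q$ coordinates of $W_xx^k+W_yy$. The new network thus belongs to $\Net(L,K_q)$, with $K_q$ independent of $n$.

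The right side of \eqref{eq:compare} does not depend on $K$. Letting $q\to\infty$ shows that Proposition \ref{prop:compare} holds for $Bx^L$. All our lower bounds were deduced from that proposition. \qed

\subsection{Proof of Theorem \ref{thm:prox}}

Let $g_0$ be the penalty of \eqref{eq:l1tv} on one window. We claim that
\begin{equation}\label{eq:dist}
\E\dist^2(Z,\partial g_0(X))\le2pQ.
\end{equation}
The proof uses an interpolated sign vector, as in \cite{DHL}.

Fix $X$, and let $\Pi$ average over its plateaus. There are at most three, and each has length at least $b$. For $1\le j<5b$, let $\Delta_j$ be the distance from $j$ to the nearest jump, with $\Delta_j=\infty$ if $X=0$. Put $\rho_j=\min\{1,\sqrt{2\Delta_j/b}\}$. Let $\chi_j$ be $1-\rho_j$ times the sign of the nearest jump, and let $\chi_j=0$ if $\rho_j=1$. Since $(\sqrt k-\sqrt{k-1})^2\le1/k$, we have $\|D^\top\chi\|^2\le C\log(eb)/b$. The vector
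\[
z_0=\lambda_1\sign(X)+\lambda_2D^\top\chi
\]
lies in $\partial g_0(X)$. It vanishes if $X=0$, and otherwise $\|z_0\|^2\le C\nu^2\log(eb)$.

Let $v$ solve $D^\top v=Z-\Pi Z$. On each plateau $v$ is a Gaussian bridge, so $\Var v_j\le\min\{\Delta_j,5b/4\}\le2b\rho_j^2$. Outside an event $\mathcal B$ of probability at most $Cbe^{-\nu^2/2}$, we have
\[
|v_j|\le\lambda_2\rho_j\ \text{ for all }j,\qquad\|\Pi Z\|_\infty\le\lambda_1.
\]
If these inequalities hold and $X=0$, then $Z=\Pi Z+D^\top v$ lies in $\partial g_0(0)$. If they hold and $X\ne0$, then $z_0+D^\top v$ lies in $\partial g_0(X)$, so the distance is at most $\|\Pi Z\|+\|z_0\|$. On $\mathcal B$ the distance is at most $\|Z\|+\|z_0\|$. The Cauchy--Schwarz inequality gives $\E[\|Z\|^2\mathbf 1_{\mathcal B}]\le Cb^{3/2}e^{-\nu^2/4}\le Cp$. Since $\E\|\Pi Z\|^2\le3$, this proves \eqref{eq:dist}.

(a) The signal has no jumps between windows. A concatenation of subgradients of $g_0$ is therefore a subgradient of $g$ at $x$. By \eqref{eq:dist} and the law of large numbers, the quantity $\Delta$ in Lemma \ref{lem:tropp} is at most $(1+o(1))Qs_g$ almost surely. Apply that lemma with $t=n^{1/4}$.

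(b) For every $z\in\partial g_0(X)$, we have $X=\prox_{\sqrt\tau g_0}(X+\sqrt\tau z)$. Nonexpansiveness gives the standard bound \cite{OH}
\[
\|\prox_{\sqrt\tau g_0}(X+\sqrt\tau Z)-X\|^2\le\tau\dist^2(Z,\partial g_0(X)).
\]
Thus \eqref{eq:denoise} holds at every noise level, and Lemma \ref{lem:start} gives the error bound. The last assertion follows from \eqref{eq:mu}. \qed

\section{Conclusion and discussions}\label{sec:conclusion}

For random pulse trains under Gaussian sampling in the proportional limit, we have determined the sampling number of norm-bounded learned solvers at every depth, up to absolute constants. It has a logarithmic term for detecting the pulses and a polynomial term for resolving their edges. Depth reduces the second term, and no choice of weights in the class reduces it faster. We close with the limits of the analysis.

{\bf Restrictions on the networks.} Some restriction on size is necessary, since with unlimited width and weights a single hidden layer can approximate the solution map of \eqref{eq:l1tv}. Our constants $K$ are arbitrary but independent of $n$. The proof does not cover spectral norms that grow polynomially in $n$.

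{\bf Order of the limits.} We let $n\to\infty$ with $s_r/s_g$ and $n/s_r$ fixed, and the constants are uniform in these ratios. Plateau lengths that grow as a power of $n$ would need a quantitative form of Lemma \ref{lem:orth}.

{\bf Other signal models.} Proposition \ref{prop:compare} holds for any square-integrable window law. For a model of heartbeats, for example, it reduces a lower bound on all such networks to computing the spectrum of one denoising covariance at each noise level. Our upper bounds use the separation of the jumps and the known positions of the windows.

{\bf Tied weights.} The solver in Theorem \ref{thm:prox} has a memory term and thresholds that change with the layer. LPGM-ISTA as proposed in \cite{LWJ} has neither. It obeys the lower bound, and whether it can attain that bound remains open.

\end{document}
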